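# A One-Limit Proof of the Maximal Symmetry Theorem for Multi-head Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Tran et al. (2025) that describes when two multi-head attention modules compute the same function. The substance of that theorem is that heads with distinct score matrices cannot cancel each other. Earlier arguments reduce this to the linear independence of a family of scalar functions, which is established through determinants, poles or residues. We avoid the reduction. We take $n$ zero tokens, one token of size proportional to $\log n$, and one query, chosen so that as $n\to\infty$ one head diverges while all the others tend to zero. The proof consists of one evaluation of the softmax and one limit. It yields the theorem at full strength, and it needs no assumption on the weights of the second module.

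## 1 Introduction

Different weights of a neural network often define the same function. Knowing exactly when this happens matters for models that take weights as input, for comparing trained networks, and for recovering a network from its outputs. For multi-head attention (Vaswani et al., 2017), the question was answered by Tran et al. (2025). Under generic assumptions, the only freedom is to reorder the heads and to change bases inside each head. Their equivariant neural functional networks for Transformers are designed around this result.

It is immediate that these operations preserve the function. The difficulty lies in the converse, since only the sum of the heads is observed. We show that suitable inputs make a single head visible in this sum.

### 1.1 Background

**Self-attention.** Tokens are row vectors in $\mathbb R^D$, and a sequence of $L$ tokens is a matrix $X\in\mathbb R^{L\times D}$. A head with score matrix $A\in\mathbb R^{D\times D}$ and value matrix $B\in\mathbb R^{D\times D}$ sends $X$ to $\operatorname{softmax}(XAX^\top)XB$, where the softmax acts on each row. We write a sum of $h$ heads as

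$$
F\big(X;\{A_i,B_i\}_{i=1}^h\big)=\sum_{i=1}^h\operatorname{softmax}\big(XA_iX^\top\big)\,XB_i. \tag{1}
$$

**Multi-head attention.** Fix positive integers $h,D,D_k,D_v$. The weights $W$ of a module consist of the matrices

$$
W^{(Q,i)},W^{(K,i)}\in\mathbb R^{D\times D_k},\qquad W^{(V,i)}\in\mathbb R^{D\times D_v},\qquad W^{(O,i)}\in\mathbb R^{D_v\times D},
$$

for $i=1,\dots,h$. Concatenating the heads and applying the output projection gives $\operatorname{MultiHead}(X;W)=F(X;\{A_i,B_i\}_{i=1}^h)$, with

$$
A_i=\frac{W^{(Q,i)}\big(W^{(K,i)}\big)^\top}{\sqrt{D_k}},\qquad B_i=W^{(V,i)}W^{(O,i)}. \tag{2}
$$

For a second set of weights $\overline W$ of the same sizes, we denote these products by $\overline A_i$ and $\overline B_i$.

### 1.2 Contribution

The two theorems of this paper are due to Tran et al. (2025, Theorems 3.1 and 3.2). Our contribution concerns their proofs.

1. We prove the independence of heads by computing a single limit. No auxiliary lemma is needed. Apart from elementary limits, we use only that a product of nonzero real polynomials is nonzero at some point.

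2. We deduce the maximal symmetric group with all the linear algebra written out, so that the proof relies on no result from the literature.

**Organization.** Section 2 compares our argument with earlier ones. Section 3 states the theorems and explains the idea, and Section 4 concludes. The complete proofs are in Appendix A.

## 2 Related Work

**Symmetries of attention.** Besides Tran et al. (2025), generic descriptions of the symmetries of multi-head attention are given by Wang & Wang (2026) and Henry (2026). Henry et al. (2025) treat unnormalized attention and a single normalized head. Positional encodings are covered by Tran et al. (2026), and entire decoders by Konda (2026), who isolates heads by residues on a torus. These last two works address more general models than ours.

**Proofs of the independence of heads.** Tran et al. (2025) use inputs with a repeated token to arrive at the functions $1/(e^{ts_i}+L)$. They then construct a nonsingular matrix of values of these functions by induction, using a Laplace expansion and an estimate near a pole. Kim & Kim (2026, Proposition 3.1 and Appendix A) prove that inputs of length three suffice. Their proof rests on a linear independence lemma for scalar functions, for which they pass to the complex domain. Sarangi et al. (2026) similarly rely on the linear independence of the functions $e^{st}/(2+e^{st})$ for distinct $s$.

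The shortest earlier route we know, and the closest to ours, is contained in the recovery algorithm of Kim & Kim (2026). They repeat a token $m$ times and subtract the one-token output, obtaining $\sum_i c_ir_i/(m+r_i)$. The values at positive integers determine this rational function, and its residues at the negative poles $-r_i$ separate the heads.

Each of these arguments produces an identity involving all the heads and then needs a second argument to exclude cancellation. On our inputs every head but one tends to zero, so the second argument disappears. We retain two ingredients from these works: the use of a repeated token, and the generic choice of two vectors that separate the score matrices.

**Logarithmic scaling in attention.** It is well known that a token needs a score of order $\log n$ to keep its softmax weight against $n$ competitors. This observation is used to make attention work on long inputs (Chiang & Cholak, 2022; Nakanishi, 2025), and the associated phase transition is analyzed by Chen et al. (2025). We borrow the threshold for a different purpose, placing one head exactly on it and all other heads below it. As we recall, test inputs with zero tokens also occur in the single-head argument of Henry et al. (2025).

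## 3 Independence of Heads and the Maximal Symmetric Group

We begin with the statement that carries the difficulty.

**Theorem 3.1 (Independence of heads).** *Let $A_1,\dots,A_h\in\mathbb R^{D\times D}$ be pairwise distinct, and let $B_1,\dots,B_h\in\mathbb R^{D\times D}$. If $F(X;\{A_i,B_i\}_{i=1}^h)=0$ for every $L\geqslant1$ and every $X\in\mathbb R^{L\times D}$, then every $B_i$ is zero.*

**Remark 1 (Idea of the proof).** Against $n$ tokens of score $0$, a token of score $s\log n$ receives the weight $n^s/(n+n^s)$. This equals $1/2$ for $s=1$ and tends to $0$ for $s<1$. Distinct heads give distinct values of $s$ to a generic pair of query and token. After rescaling the query, one head has $s=1$ and the others have $s<1$. In the limit, only the first head attends to the token.

Theorem 3.1 lets us match the heads of two equivalent modules one by one, which leads to the main theorem.

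**Theorem 3.2 (Maximal symmetric group).** *Let $W$ and $\overline W$ be two sets of weights such that*

- *(a) $D_k\leqslant D$ and $D_v\leqslant D$;*
- *(b) all the products in (2) have full rank, that is, $A_i,\overline A_i$ have rank $D_k$ and $B_i,\overline B_i$ have rank $D_v$;*
- *(c) $A_1,\dots,A_h$ are pairwise distinct;*
- *(d) $\overline A_1,\dots,\overline A_h$ are pairwise distinct.*

*Then statements 1 and 2 below are equivalent.*

1. *$\operatorname{MultiHead}(X;W)=\operatorname{MultiHead}(X;\overline W)$ for every $L\geqslant1$ and every $X\in\mathbb R^{L\times D}$.*

2. *For some permutation $\tau\in\mathcal S_h$ and some $M^{(i)}\in\operatorname{GL}_{D_k}(\mathbb R)$ and $N^{(i)}\in\operatorname{GL}_{D_v}(\mathbb R)$, we have, for $i=1,\dots,h$,*

$$
\begin{aligned}
\overline W^{(Q,\tau(i))}&=W^{(Q,i)}\big(M^{(i)}\big)^\top, &\qquad \overline W^{(K,\tau(i))}&=W^{(K,i)}\big(M^{(i)}\big)^{-1},\\
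\overline W^{(V,\tau(i))}&=W^{(V,i)}N^{(i)}, & \overline W^{(O,\tau(i))}&=\big(N^{(i)}\big)^{-1}W^{(O,i)}.
\end{aligned}
$$

**Remark 2 (The assumptions).** In (b), full rank means the largest rank that the sizes of the factors allow. If it is read as rank $D$ instead, then (a) forces $D_k=D_v=D$, which is a special case of the statement above. Our proof uses only (c) and the part of (b) that concerns $W$. The weights $\overline W$ may therefore be arbitrary.

**Remark 3 (What the proof uses).** The proof of Theorem 3.1 shows that the last row of $F$ is unbounded as soon as some $B_i$ is nonzero. Hence statement 2 already follows if the last rows of the two modules stay within a bounded distance of each other over all inputs. A causal mask does not affect the last row, so both theorems also hold for causal attention. The proof does use arbitrarily long inputs, as the theorems permit. It does not give the three-token refinement of Kim & Kim (2026).

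## 4 Conclusion

We gave a self-contained proof that permutations of heads and changes of basis within heads account for all functional equivalences between generic multi-head attention modules. Zero padding and one logarithmically scaled token isolate a head directly in the output. This replaces the linear independence lemmas of earlier proofs, and what remains is a change of basis.

## Appendix A: Proofs of the Theorems

### A.1 Independence of heads

**Proof of Theorem 3.1.** Suppose that some $B_i$ is nonzero. After discarding the heads with $B_i=0$, we may assume that all $B_i$ are nonzero. If $h=1$, then $F(x)=xB_1$ on a single token $x$, which is not identically zero. So let $h\geqslant2$.

The polynomial

$$
\prod_{i}\|yB_i\|_2^2\;\prod_{i<j}x(A_i-A_j)y^\top
$$

in the coordinates of $x,y\in\mathbb R^D$ is a product of nonzero polynomials. Fix $x,y$ at which it does not vanish. Then every $yB_i$ is nonzero, and the numbers $s_i=xA_iy^\top$ are pairwise distinct. Relabel the heads so that $|s_1|$ is largest. Since $h\geqslant2$, we have $s_1\neq0$. After replacing $x$ by $x/s_1$, the $s_i$ are distinct numbers in $[-1,1]$, with

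$$
s_1=1\qquad\text{and}\qquad s_i<1\quad(i\geqslant2).
$$

For $n\geqslant2$, let $X_n$ be the input whose rows are

$$
\underbrace{0,\ \dots,\ 0}_{n},\quad(\log n)\,y,\quad x.
$$

The exponentials of the entries in the last row of $X_nA_iX_n^\top$ are $1,\dots,1,n^{s_i},c_i$, where $c_i=e^{xA_ix^\top}$ does not depend on $n$. The last row of the equation $F(X_n)=0$, divided by $\log n$, therefore reads

$$
\sum_{i=1}^h\frac{n^{s_i}\,yB_i+(c_i/\log n)\,xB_i}{n+n^{s_i}+c_i}=0. \tag{3}
$$

As $n\to\infty$, the first term tends to $\tfrac12\,yB_1$. Every other term tends to $0$, because its numerator is $o(n)$ and its denominator exceeds $n$. Hence $yB_1=0$, a contradiction. $\qquad\blacksquare$

### A.2 From independence to the symmetric group

This deduction follows the outline of Tran et al. (2025): first match the heads, then compare the factors.

**Proof of Theorem 3.2.** Statement 2 gives $\overline A_{\tau(i)}=A_i$ and $\overline B_{\tau(i)}=B_i$ by substitution in (2). The two sums of the form (1) then have the same terms, so statement 1 holds.

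Conversely, assume statement 1. Subtract the two modules and collect the heads that have the same score matrix. Since a head is linear in its value matrix, Theorem 3.1 applies to the result and gives

$$
\sum_{i\,:\,A_i=A}B_i=\sum_{j\,:\,\overline A_j=A}\overline B_j\qquad\text{for every }A\in\mathbb R^{D\times D}. \tag{4}
$$

Take $A=A_i$. The left side is $B_i$ by (c), and it is nonzero by (b). So the sum on the right is not empty, and we can choose $\tau(i)$ with $\overline A_{\tau(i)}=A_i$. By (c), the map $\tau$ is injective, hence a permutation. The $\overline A_j$ are thus a rearrangement of the $A_i$, so the right side of (4) has a single term, and $\overline B_{\tau(i)}=B_i$. We have obtained

$$
\begin{aligned}
W^{(Q,i)}\big(W^{(K,i)}\big)^\top&=\overline W^{(Q,\tau(i))}\big(\overline W^{(K,\tau(i))}\big)^\top,\\
W^{(V,i)}W^{(O,i)}&=\overline W^{(V,\tau(i))}\,\overline W^{(O,\tau(i))},
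\end{aligned}
$$

and these products have ranks $D_k$ and $D_v$ by (b). Lemma A.1 below provides an invertible matrix $G$ for the first equality and an invertible matrix $G'$ for the second. Statement 2 holds with $M^{(i)}=G^\top$ and $N^{(i)}=G'$. $\qquad\blacksquare$

The lemma is the standard uniqueness of rank factorizations (see Piziak & Odell, 1999). We include its proof.

**Lemma A.1.** *Let $U,\overline U\in\mathbb R^{D\times r}$ and $V,\overline V\in\mathbb R^{r\times D}$. If $UV=\overline U\,\overline V$ and this matrix has rank $r$, then $\overline U=UG$ and $\overline V=G^{-1}V$ for some $G\in\operatorname{GL}_r(\mathbb R)$.*

**Proof.** The column space of the product has dimension $r$ and lies in the span of the $r$ columns of $U$, so these columns form a basis of it. The same holds for $\overline U$. Hence $\overline U=UG$ with $G$ invertible. Then $U(V-G\overline V)=0$, and the independence of the columns of $U$ gives $V=G\overline V$. $\qquad\blacksquare$
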